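# A Short Proof of the Error Rate for Weighted Bootstrap Model Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In one-shot distributed learning, $d$ models fitted to disjoint parts of $N$ observations can be merged by simulating $n$ points from each and refitting. The main theorem of Han and Liu (2016) states that a likelihood-ratio weighting of the simulated points gives a mean squared error (MSE) of $O(N^{-1}+(dn^2)^{-1})$. We give a short, self-contained proof. An exact identity writes the error of each machine as a product of two small factors. The factors are uncorrelated to first order, so the errors average out across machines. The proof uses only two derivatives of the log-likelihood, and its constant does not depend on $d$.

## 1 Introduction

When data are spread over machines that can communicate only once, each machine fits its own model and a central node must merge the fits. Averaging the parameter vectors is well understood (Zhang et al., 2013; Rosenblatt and Nadler, 2016), but depends on the parametrization. *KL-averaging* (Merugu and Ghosh, 2003; Liu and Ihler, 2014) instead selects the model closest to the local ones in Kullback–Leibler divergence. It is usually computed by simulation, which adds a term of order $(dn)^{-1}$ to the MSE.

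Han and Liu (2016, Section 3.2) reduce this term to $(dn^2)^{-1}$ with their *KL-weighted* estimator; see also Han (2019, Chapter 6). Theirs is the only proof we know. It expands the weights and the estimating equation around each local estimate and then cancels terms. It also draws on their analysis of two other estimators, a projection result of Henmi et al. (2007), and an error bound of Liu and Ihler (2014). Its last step assigns a squared norm of order $d/n^2$ to a remainder known only to be of order $d/n$. This step is the source of the factor $1/d$, and it needs a bias estimate that is not supplied.

We perform the cancellation exactly, before expanding anything. A single first-order expansion then gives the variance comparison, the rate $n^{-2}$, the factor $1/d$ and the term $N^{-1}$. We invoke no result from the papers above. Beyond elementary analysis and probability, we use only the textbook inequalities of Marcinkiewicz–Zygmund and Morrey.

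Section 2 defines the estimators, and Section 3 presents the identity and the theorem. Section 4 examines the dependence on $d$ in an example, and Section 5 concludes. Appendices A–C contain the complete proof.

## 2 Background and Problem Setting

Let $p_\theta$ be a family of densities with a $q$-dimensional parameter. Write
$$\ell_\theta=\log p_\theta,\qquad s_\theta=\nabla\ell_\theta,\qquad H_\theta=-\nabla^2\ell_\theta,\qquad P_\theta f=\int f p_\theta,\qquad I_\theta=P_\theta(s_\theta s_\theta^\top).$$
The dataset $X$ consists of $N$ independent draws from $p_{\theta^*}$, split into $d$ parts of size $m=N/d$. Let $\hat\theta_k$ be the maximum likelihood estimator (MLE) from part $k$. Given $X$, draw independent bootstrap samples of size $n$, one from each $p_{\hat\theta_k}$. Let $\hat P_k$ denote the average over the $k$-th sample. With all maxima taken over a set $\Theta$, define

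$$
\begin{aligned}
&\text{Exact KL:}&& \theta^*_{\rm KL}=\arg\max_\theta\ \eta(\theta),\qquad \eta(\theta)=-\frac1d\sum_k \mathrm{KL}(p_{\hat\theta_k}\,\|\,p_\theta),\\
&\text{KL-naive:}&& \hat\theta_{\rm KL}=\arg\max_\theta\ \frac1d\sum_k\hat P_k\ell_\theta,\\
&\text{Bootstrap MLE:}&& \tilde\theta_k=\arg\max_\theta\ \hat P_k\ell_\theta,\\
&\text{KL-weighted:}&& \hat\theta_{W}=\arg\max_\theta\ \frac1d\sum_k\hat P_k(w_k\ell_\theta),\qquad w_k=p_{\hat\theta_k}/p_{\tilde\theta_k}.
\end{aligned}
$$

We write $\mathbb E_X$ for expectation given $X$, and $\mathbb E$ for the full expectation.

## 3 Main Results

**Assumption 1.** *On an open neighborhood $U$ of $\theta^*$, and for every $x$, the function $\theta\mapsto\ell_\theta(x)$ is twice continuously differentiable, $H_\theta(x)$ is positive definite, and $\|H_\theta(x)\|\le C_2$.*

This is Han and Liu's assumption without their lower bound on $\|H_\theta\|$, which we do not need. We have also corrected a sign. They ask that $\nabla^2\ell_\theta$ be positive definite, which would make the constant function $\theta\mapsto\int p_\theta$ strictly convex.

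Throughout, $\Theta\subset U$ is any compact convex neighborhood of $\theta^*$, so all the maximizers above exist and are unique. This excludes no model. It makes explicit a convention of the original proof, which treats every estimate as lying in the neighborhood where the assumption holds. Some such convention is necessary. For instance, the Poisson family in its natural parameter satisfies Assumption 1, yet its unrestricted MLE fails to exist with positive probability.

### 3.1 The Error of One Machine

Consider $n$ independent draws from $p_a$, with sample average $\hat P$, MLE $u$ and weight $w=p_a/p_u$. The error in the weighted score at a point $t\in\Theta$ is
$$R=\hat P(ws_t)-P_as_t .$$
Whenever $u$ is interior to $\Theta$, we have the exact identity
$$\boxed{\,R=(\hat P-P_u)\,h_u,\qquad\text{where}\quad h_b=\frac{p_a}{p_b}\,s_t-s_b.\,}\tag{1}$$
Indeed, $P_u(ws_t)=P_as_t$, and $\hat Ps_u=0=P_us_u$.

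Both factors in (1) are small. The measure $\hat P-P_u$ has order $n^{-1/2}$, and the function $h_u$ vanishes when $u=t=a$. To describe their product, let
$$f^\perp=f-P_af-P_a(fs_a^\top)I_a^{-1}s_a$$
be the residual of $f$ after orthogonal projection in $L^2(P_a)$ onto the constants and the coordinates of $s_a$. For vectors and matrices this is applied entrywise.

In the next lemma, $o(\cdot)$ holds in every $L^r$, $r<\infty$, outside an event of probability $O(n^{-3})$. Appendix A gives the precise convention.

**Lemma 2.** *Let $K$ be a compact subset of the interior of $\Theta$. Under Assumption 1, the following hold uniformly in $a\in K$ and $t\in\Theta$.*

*(i) Uniformly over nonrandom $f$ with $\|f\|\le C(1+\|s_a\|^2)$,*
$$(\hat P-P_u)f=\hat Pf^\perp+o(n^{-1/2}).\tag{2}$$

*(ii) Put $A=H_a-s_ts_a^\top$ and $\sigma=\|t-a\|/\sqrt n+1/n$. Then*
$$R=M+o(\sigma),\qquad M=\hat Ps_t^\perp+(\hat PA^\perp)\,I_a^{-1}\hat Ps_a,\tag{3}$$
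*where $\mathbb EM=0$ and $\mathbb E\|M\|^2\le C\sigma^2$.*

Appendix B proves both parts. Expansion (2) is classical for empirical processes with estimated parameters (Durbin, 1973; Khmaladze and Koul, 2004). The first term of $M$ is the variance reduction found by Henmi et al. (2007); Eguchi (2026, Appendix F) gives a recent derivation. Errors that factor into two small terms are also familiar from doubly robust estimation. Our contribution is the use of (1), through which the first-order fact (2) also yields the second-order term and shows that it is centered.

### 3.2 KL-Weighted Estimator

**Theorem 3** (Han and Liu, 2016). *Under Assumption 1, the following hold for every $d$.*

*(a) For every dataset, $\hat\theta_W$ is consistent for $\theta^*_{\rm KL}$ as $n\to\infty$.*

*(b) For every dataset for which $\hat\theta_1,\dots,\hat\theta_d$ and $\theta^*_{\rm KL}$ are interior to $\Theta$, both limits below exist and*
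$$\lim_{n\to\infty} n\,\mathbb E_X\|\hat\theta_W-\theta^*_{\rm KL}\|^2\le\lim_{n\to\infty} n\,\mathbb E_X\|\hat\theta_{\rm KL}-\theta^*_{\rm KL}\|^2 .$$

*(c) There are a constant $C$, independent of $d,n,N$, and a threshold $n_0(d)$ such that for all $n,N\ge n_0(d)$,*
$$\mathbb E\|\hat\theta_W-\theta^*_{\rm KL}\|^2\le\frac Cd\Big(\frac1n+\frac dN\Big)^2,\qquad \mathbb E\|\hat\theta_W-\theta^*\|^2\le C\Big(\frac1N+\frac1{dn^2}\Big).$$
*In particular, the first error is at most $4C/(dn^2)$ when $N>nd$.*

Appendix C deduces the theorem from Lemma 2. Concavity bounds the error of $\hat\theta_W$ by a constant times the norm of the average of the $d$ errors $R$. Their leading terms are independent and centered, which gives the factor $1/d$. This separation of bias from variance, and the use of a high-probability event, follow the pattern of Zhang et al. (2013).

As in Han and Liu's appendix, part (b) conditions on local estimates that satisfy the first-order equations. A remark in Appendix C gives the unconditional comparison.

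## 4 A Poisson Example

The theorem is asymptotic in $n$ for each $d$. This section, which the proof does not use, shows that $n_0$ must depend on $d$. It also shows that the factor $1/d$ fails for Han and Liu's other estimator.

Take the Poisson family with mean $e^\theta$, with $\theta^*=0$ and $\Theta=[-1,1]$. Fix $n$ and $d$ and let $N\to\infty$. By Fatou's lemma, the lower limit of the MSE is at least its value when every $\hat\theta_k=0$. It therefore suffices to consider that case.

**The threshold depends on $d$.** Let $T$ be the sum of one bootstrap sample. The event $|T-n|>n^{2/3}$ contributes $o(n^{-2})$ to $\mathbb ER$, because its probability decays faster than any power of $n$ and $w(x)\le e^{x+2}$. Outside it, $w(x)=e^{T/n-1}(n/T)^x$ for large $n$. Given $T$, each sample point is binomial with parameters $T$ and $1/n$. With $y=1/T-1/n=O(n^{-4/3})$, the binomial generating function gives
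$$\mathbb E[R\mid T]=-y\,e^{-Ty}(1+y)^{T-1}=-y+O(n^{-8/3}).$$
Since $y=-(T-n)/n^2+(T-n)^2/n^3+O(|T-n|^3/n^4)$, we get $\mathbb ER=-n^{-2}+o(n^{-2})$.

Now fix a large $n$ and let $d\to\infty$. Up to an additive constant, the weighted criterion converges uniformly to a strictly concave function with slope $\mathbb ER\ne0$ at the origin. Hence $\hat\theta_W$ has a nonzero limit, and neither bound in (c) can hold for all $d$.

**The linear control variate.** Here Han and Liu's other estimator is
$$\hat\theta_C=\hat\theta_{\rm KL}-\frac{\sum_k\hat I_k\tilde\theta_k}{\sum_k\hat I_k},\qquad \hat I_k=\hat P_k(x-1)^2.$$
Let $(\xi_k,\zeta_k)$ be the Gaussian limit of $\sqrt n\,(\hat P_kx-1,\hat I_k-1)$, so that $\mathbb E\xi_k^2=\mathbb E\xi_k\zeta_k=1$. Use bars for averages over $k$. Expanding the logarithm shows that $n\hat\theta_C$ converges in law to
$$\tfrac12\big(\overline{\xi^2}-\bar\xi^{\,2}\big)-\big(\overline{\xi\zeta}-\bar\xi\,\bar\zeta\big),$$
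whose mean is $-\frac12(1-1/d)$. Thus $\liminf_n n^2\,\mathbb E\hat\theta_C^2\ge\frac14(1-1/d)^2$. The rate $(dn^2)^{-1}$, which they also state for $\hat\theta_C$, cannot hold with a constant independent of $d$.

## 5 Conclusion and Discussion

The rate of the KL-weighted estimator comes from identity (1). Its product form gives $n^{-2}$, and the asymptotic orthogonality of $\hat P-P_u$ to the score gives $1/d$. We have not determined how fast $d$ may grow with $n$. The bias in Section 4 suggests a limit of order $n^2$ for smooth models.

## Appendix A

We fix notation and record standard first-order facts. Constants $c,C>0$ depend only on the model, $\Theta$ and $\theta^*$. We take $n$ large and put $\varepsilon=n^{-1/3}$.

**Moments.** Choose $\tau>0$ so that the closed $\tau$-neighborhood $\Theta'$ of $\Theta$ lies in $U$, and let $S(x)=1+\max_{\theta\in\Theta'}\|s_\theta(x)\|$. For $\theta\in\Theta$, the Hessian bound gives $S\le C+\|s_\theta\|$, and also $p_\theta e^{v^\top s_\theta}\le Cp_{\theta+v}$ when $\|v\|\le\tau$. Integrate the latter for the $2q$ vectors $v$ of length $\tau$ along the coordinate axes. For some $\kappa>0$, this gives the first of the bounds
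$$\sup_{\theta\in\Theta}P_\theta e^{\kappa S}<\infty,\qquad |\ell_a-\ell_b|\le S\|a-b\|\quad(a,b\in\Theta').\tag{4}$$
The second is the mean value theorem. These bounds justify differentiation under the integral sign, so
$$P_\theta s_\theta=0,\qquad I_\theta=P_\theta H_\theta,\qquad \nabla\eta(\theta)=\frac1d\sum_kP_{\hat\theta_k}s_\theta .$$
For averages over $n$ independent draws from $p_a$, the Marcinkiewicz–Zygmund inequality gives
$$\mathbb E\|\sqrt n\,(\hat P-P_a)f\|^r\le C_r\,P_a\|f\|^r\qquad(r\ge2).\tag{5}$$

**Curvature.** Let $\lambda(x)\in(0,C_2]$ be the minimum over $\theta\in\Theta$ of the least eigenvalue of $H_\theta(x)$. By continuity and compactness, $P_\theta\lambda\ge3c$ on $\Theta$ for some $c>0$. Let $\omega_n(x)$ be the maximum of $\|H_a(x)-H_b(x)\|$ over $a,b\in\Theta$ with $\|a-b\|\le\varepsilon$. It is bounded and decreases to zero, so $\sup_{\theta\in\Theta} P_\theta\omega_n\to0$ by Dini's theorem.

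**Orders.** Let the $d$ samples come from $p_{a_1},\dots,p_{a_d}$ with $a_k\in\Theta$. Let $\Omega$ be the event that, for every $k$,
$$\hat P_k\lambda\ge2c,\qquad\|\hat P_ks_{a_k}\|\le c\varepsilon,\qquad S\le n^{1/4}\ \text{ at every sample point}.$$
By (4), (5) and Markov's inequality, $\Pr(\Omega^c)\le Cdn^{-3}$. Since $\Theta$ is bounded, $\Omega^c$ contributes at most $Cdn^{-3}$ to the MSE of any of our estimators.

For random $Y_n$, write $Y_n=O(\beta_n)$ if $\limsup_n\|1_\Omega Y_n/\beta_n\|_{L^r}$ is finite for every $r<\infty$. Write $Y_n=o(\beta_n)$ if it is zero for every $r<\infty$. Orders multiply, by Hölder's inequality. A term that is $O(1)$ and tends to zero in probability is $o(1)$, by uniform integrability. The nonrandom objects $a_k,t,f$ may vary with $n$, so all estimates are uniform in them.

**Lemma 4.** *Let $\theta_F$ maximize $F(\theta)=\frac1d\sum_k\hat P_k(w_k\ell_\theta)$ over $\Theta$. Here the weights may be random, and on $\Omega$ they tend to $1$ uniformly at the sample points.*

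*(i) If $t$ maximizes a differentiable function $G$ over $\Theta$, then $c\|\theta_F-t\|\le\|\nabla F(t)-\nabla G(t)\|$ on $\Omega$. The choice $G=0$ allows any $t\in\Theta$.*

*(ii) If $t$ stays in a compact subset of the interior of $\Theta$ and $\nabla F(t)=O(n^{-1/2})$, then*
$$\theta_F-t=J^{-1}\nabla F(t)+o(n^{-1/2}),\qquad J=\frac1d\sum_kP_{a_k}H_t .$$

**Proof.** Let $\bar J$ be the average of $-\nabla^2F$ over the segment from $t$ to $\theta_F$. On $\Omega$ its eigenvalues are at least $c$, and
$$\bar J(\theta_F-t)=\nabla F(t)-\nabla F(\theta_F).$$
Take the inner product with $\theta_F-t$. Optimality gives $\nabla F(\theta_F)^\top(\theta_F-t)\ge0\ge\nabla G(t)^\top(\theta_F-t)$, which proves (i).

In (ii), part (i) gives $\theta_F-t=O(n^{-1/2})$. So, with probability tending to one, $\|\theta_F-t\|\le\varepsilon$, $\nabla F(\theta_F)=0$, and
$$\|\bar J-J\|\le\frac1d\sum_k\Big(C_2\hat P_k|w_k-1|+\hat P_k\omega_n+\|(\hat P_k-P_{a_k})H_t\|\Big).$$
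The right side tends to zero in probability. Hence so does $\sqrt n\,(\theta_F-t-J^{-1}\nabla F(t))$, which is also $O(1)$. $\square$

Apply the lemma to one unweighted sample from $p_a$, with $t=a$, and put $\delta=u-a$. Then $\|\delta\|\le\varepsilon$ on $\Omega$, and
$$\delta=O(n^{-1/2})\quad(a\in\Theta),\qquad\delta=I_a^{-1}\hat Ps_a+o(n^{-1/2})\quad(a\in K).\tag{6}$$
On $\Omega$, the weight $w=p_a/p_u$ therefore satisfies $|w-1|\le2S\|\delta\|\le2n^{-1/12}$ at the sample points. So Lemma 4 also applies to the KL-weighted criterion.

## Appendix B

We prove Lemma 2.

**Part (i).** On $\Omega$, Taylor's formula and (4) give $|p_u/p_a-1-s_a^\top\delta|\le CS^2e^{\varepsilon S}\|\delta\|^2$. Hence, entrywise,
$$(P_u-P_a)f=P_a(fs_a^\top)\delta+O(n^{-1}).$$
Subtract this from $(\hat P-P_a)f$ and insert (6) to obtain (2).

**Part (ii).** On $\Omega$ the point $u$ is interior, so (1) holds. The Jacobian of $b\mapsto h_b$ is $H_b-(p_a/p_b)s_ts_b^\top$, which equals $A$ at $b=a$. Writing $h_b=h_a+A(b-a)+\rho_b$, we get
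$$R=(\hat P-P_u)h_a+\big[(\hat P-P_u)A\big]\delta+(\hat P-P_u)\rho_u.\tag{7}$$

*The main terms.* The function $h_a=s_t-s_a$ satisfies $\|h_a\|\le C_2\|t-a\|$ and $h_a^\perp=s_t^\perp$. Apply (2) to $A$ and, if $t\ne a$, to $h_a/\|t-a\|$. Together with (6), this shows that the first two terms of (7) sum to $M+o(\sigma)$.

The bound $\mathbb E\|M\|^2\le C\sigma^2$ follows from (5) and Cauchy–Schwarz. The functions $s_t^\perp$, $A^\perp$ and $s_a$ are centered, and every entry of $A^\perp$ is orthogonal to every coordinate of $s_a$. Therefore
$$\mathbb EM=n^{-1}P_a(A^\perp I_a^{-1}s_a)=0 .$$

*The remainder.* It remains to show that $(\hat P-P_u)\rho_u=o(n^{-1})$. For $\|b-a\|\le\varepsilon$, the formula for the Jacobian and (4) give
$$\|\nabla_b\rho_b\|\le g_n:=\omega_n+C\varepsilon S^3e^{\varepsilon S},\qquad P_ag_n^r\to0\quad\text{for every } r\ge1.$$
Thus $\|\rho_u\|\le g_n\|\delta\|$ on $\Omega$, and
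$$\|(P_u-P_a)\rho_u\|\le\|\delta\|^2P_a(Se^{\varepsilon S}g_n)=o(n^{-1}).$$

For the other part, put $Z(y)=n(\hat P-P_a)\rho_{a+y/\sqrt n}$ on the ball $\|y\|\le n^{1/6}$. This is a $C^1$ function with $Z(0)=0$. By (5), $\mathbb E\|\nabla Z(y)\|^r\le C_rP_ag_n^r$ for each $y$.

Morrey's inequality (Evans and Gariepy, 1992, §4.5.3) states that, for $r>q$, every $C^1$ function $Z$ on a ball centered at the origin of $\mathbb R^q$ satisfies
$$\|Z(z)-Z(0)\|^r\le C_r\|z\|^{r-q}\int_{\|y\|\le\|z\|}\|\nabla Z(y)\|^r\,dy .$$
Consequently $\|Z(z)\|\le C_r(1+\|z\|)^2\,Y$ throughout the ball, where
$$Y^r=\int_{\|y\|\le n^{1/6}}\frac{\|\nabla Z(y)\|^r}{(1+\|y\|)^{q+1}}\,dy,\qquad\mathbb EY^r\le C_rP_ag_n^r\to0 .$$
Take $z=\sqrt n\,\delta=O(1)$. Since $r$ can be arbitrarily large, Hölder's inequality gives $n(\hat P-P_a)\rho_u=o(1)$. $\square$

## Appendix C

We prove Theorem 3. Condition on $X$, and put $a_k=\hat\theta_k$ and $t=\theta^*_{\rm KL}$. Let $R_k,M_k,\sigma_k,\delta_k$ be the quantities above for machine $k$. For the weighted criterion $F$, Lemma 4(i) with $G=\eta$ gives, on $\Omega$,
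$$c\|\hat\theta_W-t\|\le\|\nabla F(t)-\nabla\eta(t)\|=\Big\|\frac1d\sum_kR_k\Big\|.\tag{8}$$

**Part (a).** On $\Omega$,
$$\|R_k\|\le\|(\hat P_k-P_{a_k})s_t\|+2\|\delta_k\|\,\hat P_kS^2=O(n^{-1/2}).$$
By (8), $n\,\mathbb E_X\|\hat\theta_W-t\|^2$ is bounded, uniformly in $X$. This implies consistency.

**Part (b).** Since $t$ is interior, $\nabla\eta(t)=0$. The naive criterion therefore has gradient $\frac1d\sum_k(\hat P_k-P_{a_k})s_t$ at $t$. By (3), the weighted criterion has gradient $\frac1d\sum_k\hat P_ks_t^{\perp_k}+o(n^{-1/2})$, where $\perp_k$ denotes the residual under $P_{a_k}$.

Put $\phi=J^{-1}s_t$. By Lemma 4(ii) and independence, the weighted and naive limits in (b) are, respectively,
$$\frac1{d^2}\sum_kP_{a_k}\|\phi^{\perp_k}\|^2\qquad\text{and}\qquad\frac1{d^2}\sum_kP_{a_k}\|\phi-P_{a_k}\phi\|^2.\tag{9}$$
The first is at most the second, because $\phi^{\perp_k}$ is an orthogonal projection of $\phi-P_{a_k}\phi$.

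**Part (c).** Let $K$ be a closed ball about $\theta^*$ in the interior of $\Theta$, and suppose first that every $a_k\in K$. Given $X$, the $M_k$ are independent and centered. So (8) and Lemma 2(ii) give
$$\mathbb E_X\|\hat\theta_W-t\|^2\le\Big(\frac Cd+o(1)\Big)\frac1d\sum_k\sigma_k^2+Cdn^{-3},\tag{10}$$
where the $o(1)$ is nonrandom and uniform in $X$.

To average over $X$, note that each part of the dataset is itself a sample of the kind studied in Section 3.1, with $(a,u,n)$ replaced by $(\theta^*,a_k,m)$. Thus (6) gives $\mathbb E\|a_k-\theta^*\|^6\le Cm^{-3}$, and the probability that some $a_k\notin K$ is at most $Cdm^{-3}$. Next apply (2) to $f=s_{\theta^*}$, for which $f^\perp=0$:
$$\nabla\eta(\theta^*)=\frac1d\sum_kP_{a_k}s_{\theta^*}=\frac1N\sum_{x\in X}s_{\theta^*}(x)+o(m^{-1/2}).$$
The eigenvalues of $-\nabla^2\eta$ are at least $c$, so $c\|t-\theta^*\|\le\|\nabla\eta(\theta^*)\|$ as in Lemma 4(i). Once $m$ is large in terms of $d$, it follows that
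$$\mathbb E\|t-\theta^*\|^2\le C/N.\tag{11}$$

Hence $\mathbb E\|t-a_k\|^2\le C/m$ and $\mathbb E\sigma_k^2\le C(n^{-2}+(nm)^{-1})$. Take $n$ large enough that the $o(1)$ in (10) is at most $1/d$, and take $n,m\ge d^2$. Then
$$\mathbb E\|\hat\theta_W-t\|^2\le\frac Cd\Big(\frac1{n^2}+\frac1{nm}\Big)+Cd\Big(\frac1{n^3}+\frac1{m^3}\Big)\le\frac{C'}d\Big(\frac1n+\frac1m\Big)^2 .$$
This is the first bound in (c). The second follows from (11), the triangle inequality and $1/(dm^2)\le1/N$. $\square$

**Remark.** For each fixed, sufficiently large $N$, part (b) also holds for the unconditional errors, with $\limsup$ on the left and $\liminf$ on the right. By (10) and the uniform bound in part (a), $\limsup_n n\,\mathbb E\|\hat\theta_W-t\|^2$ tends to zero as $N\to\infty$. The naive limit in (9) is continuous in $(a_1,\dots,a_d,t)$, so it tends in probability to $\operatorname{tr}(I_{\theta^*}^{-1})/d>0$. Fatou's lemma gives the claim.
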